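# A Direct Proof of the Saddle-Point Theorem for Distributionally Robust MDPs with Nested Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider finite Markov decision processes whose parameters are random, independent across states, and known only to fall in nested convex compact sets with at least prescribed probabilities. Xu and Mannor showed that if the horizon is finite and each state belongs to one stage, then backward induction over a weighted sum of these sets yields a policy that is optimal against the worst admissible distribution and is part of a saddle point. We give a short, self-contained proof of this theorem. One telescoping identity writes the expected reward as the Bellman value plus a sum of residuals, and two elementary computations at a single state determine the sign of that sum. The proof needs no reduction to a robust MDP and no description of the set of mean parameters, and it quotes no minimax or separation theorem. It also covers the discounted infinite-horizon models in which the parameters are redrawn independently at each step.

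## 1 Introduction

The rewards and transition probabilities of a Markov decision process (MDP) are seldom known exactly. A robust MDP confines them to a set and judges a policy by its worst case over that set [3, 4, 5]. Xu and Mannor [1, 2] refined this model by giving each state several nested sets, each with its own confidence level, and judging a policy by the worst *distribution* that respects those levels. Their main theorem says that the refined problem is solved by a Bellman recursion over a single set per state, and that it has a saddle point.

Their proof is a reduction with four parts:

1. a recursion for the expected reward-to-go after each history;
2. a backward induction showing that the random parameters can be replaced by their means;
3. an exact description of the set of attainable means;
4. the saddle-point theorem for robust MDPs, including its state-by-state form, which is quoted.

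Yu and Xu [6] follow the same plan for more general families of distributions; see also [7]. The most recent account we know, by Grand-Clément [8, Section 4.6], treats the discounted case and again passes through the means to a robust MDP. The fourth part is substantial in itself, since it combines a minimax theorem with a dynamic programming argument over history-dependent policies. This combination goes back to Shapley [11], and modern treatments are in [8, Chapter 3] and [9, 10].

In this paper we verify the saddle point directly. One identity does the work of parts 1 and 2 and of all the dynamic programming in part 4. A scalar inequality replaces part 3. What remains is to choose the adversary's distribution at one state, which we do by minimizing a sum of squares. The proof contains no induction. Apart from elementary probability, it uses only that a continuous function attains its minimum on a compact set, and that a one-sided derivative at a minimum is nonnegative.

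Each of the three devices is classical. Telescoping Bellman residuals underlies reward shaping [12] and the performance difference lemma [13]. The scalar inequality is the layer-cake bound behind the Choquet integral [14]. The sum of squares is the nearest-point argument used for the minimax theorem in [15], in the form familiar from approachability and regret matching [16, 17]. The theorems, and the weighted-sum set on which they rest, are due to Xu and Mannor. Our contribution is the proof, which shows that these devices suffice without the reduction.

**Motivating example.** An agent takes one of two roads. With probability at least $0.9$ the weather is calm and each road costs $1$. Otherwise a storm adds a total of at most $20$, divided arbitrarily between the roads. Two observations solve the problem. First, a fair coin has expected cost at most $0.9\cdot 1+0.1\cdot 11=2$ under every admissible distribution. Second, if a storm comes with probability $0.1$ and adds $10$ to each road, then every road has expected cost $2$. The second observation takes some care: a storm that puts all $20$ on the first road is equally bad for the coin, but the agent could avoid it. Our proof makes these two observations at each state and adds them along the trajectory.

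## 2 Preliminaries and Problem Setup

The MDP has a finite state set $S$, finite action sets $A_s$, a horizon $T$ and a discount factor $\gamma\in(0,1]$. Let $\Delta(s)$ be the probability simplex on $A_s$. The parameter of state $s$ is the vector $x_s=(\mathbf p_s,\mathbf r_s)$ of its transition probabilities $p(s'|s,a)$ and rewards $r(s,a)$. A policy $\pi\in\Pi^{HR}$ draws $a_t$ from a distribution $\pi(\cdot|h_t)$ that may depend on the whole history $h_t=(s_1,a_1,\dots,s_t)$. For fixed parameters, its expected total reward is

$$u(\pi,\mathbf p,\mathbf r)=\mathbb E^{\mathbf p}_\pi\sum_{t=1}^T\gamma^{t-1}r(s_t,a_t).$$

When the parameters have distribution $\mu$, we write $w(\pi,\mu)=\int u(\pi,\mathbf p,\mathbf r)\,d\mu(\mathbf p,\mathbf r)$.

**Definition 1.** A policy is *distributionally robust* with respect to a family $\mathcal C$ of distributions if it maximizes $\inf_{\mu\in\mathcal C}w(\pi,\mu)$ over $\pi\in\Pi^{HR}$.

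Fix confidence levels $0=\lambda_0\le\lambda_1\le\dots\le\lambda_n=1$. For each state, fix nonempty convex compact sets of parameters $\mathcal P_s^1\subseteq\dots\subseteq\mathcal P_s^n$. The admissible distributions are

$$\mathcal C_s=\{\mu_s:\ \mu_s(\mathcal P_s^i)\ge\lambda_i,\ i=1,\dots,n\},\qquad \mathcal C_S=\Big\{\bigotimes_{s\in S}\mu_s:\ \mu_s\in\mathcal C_s\Big\}.$$

The weights $\alpha_i=\lambda_i-\lambda_{i-1}$ are nonnegative and sum to one. Let

$$\hat{\mathcal P}_s=\Big\{\sum_{i=1}^n\alpha_ix^i:\ x^i\in\mathcal P_s^i\Big\}.$$

This set is a linear image of $\mathcal P_s^1\times\dots\times\mathcal P_s^n$, so it is nonempty, convex and compact.

## 3 Distributionally robust MDPs: The finite-horizon case

We work under the assumption of [1], in which visits to a state at different times count as visits to different states.

**Assumption 1.** The states are partitioned into stages $S_1,\dots,S_T$, and transitions lead from $S_t$ to $S_{t+1}$. Rewards on $S_T$ are zero, and $S_1=\{s^{\mathrm{ini}}\}$.

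**Definition 2.** The *sequentially robust value* $v$ is zero on $S_T$, and at earlier stages it is given by

$$v(s)=\max_{q\in\Delta(s)}\ \min_{(\mathbf p_s,\mathbf r_s)\in\hat{\mathcal P}_s}\ \sum_{a\in A_s}q_a\Big[r(s,a)+\gamma\sum_{s'}p(s'|s,a)v(s')\Big].\tag{1}$$

A maximizer $q$ is a *sequentially robust action* at $s$. A policy is *sequentially robust* if it plays such an action whenever it is at a nonterminal state. Ties may be broken in any way, including by the history.

The extrema in (1) are attained, by continuity and compactness.

**Theorem 1** (Xu and Mannor [1, Theorem 1]). *Let $T<\infty$, let Assumption 1 hold, and let $\pi^*$ be any sequentially robust policy. Then:*

1. *$\pi^*$ is distributionally robust with respect to $\mathcal C_S$;*
2. *there is $\mu^*\in\mathcal C_S$ such that*
$$\sup_{\pi\in\Pi^{HR}}w(\pi,\mu^*)=w(\pi^*,\mu^*)=\inf_{\mu\in\mathcal C_S}w(\pi^*,\mu)=v(s^{\mathrm{ini}}).$$

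### 3.1 Proof of Theorem 1

We first show that at a single state each player can force the sign of the expected Bellman residual. We then add the residuals along the trajectory.

For a nonterminal state $s$ with parameter $x=(\mathbf p_s,\mathbf r_s)$, define the residual vector $g_s(x)\in\mathbb R^{A_s}$ by

$$g_{s,a}(x)=r(s,a)+\gamma\sum_{s'}p(s'|s,a)v(s')-v(s).$$

It is affine in $x$, and

$$\min_{x\in\hat{\mathcal P}_s}q\cdot g_s(x)\le 0\quad\text{for all }q\ge0,\quad\text{with equality if $q$ is a sequentially robust action.}\tag{2}$$

For $q\in\Delta(s)$ this restates (1), and the general case follows by scaling.

**Lemma 1.** *Let $s$ be a nonterminal state.*

*(a) If $q$ is a sequentially robust action at $s$, then $q\cdot\mathbb E_{\mu_s}g_s\ge0$ for every $\mu_s\in\mathcal C_s$.*

*(b) There is $\mu_s^*\in\mathcal C_s$ such that $\mathbb E_{\mu_s^*}g_{s,a}\le0$ for every $a\in A_s$.*

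*Proof.* (a) Let $f=q\cdot g_s$ and $m_i=\min_{\mathcal P_s^i}f$, so that $m_1\ge\dots\ge m_n$. On $\mathcal P_s^n$,

$$f\ \ge\ m_n+\sum_{i<n}(m_i-m_{i+1})\mathbf 1_{\mathcal P_s^i},$$

because the right side equals $m_j$ at a point whose first containing set is $\mathcal P_s^j$. Integrating gives

$$\mathbb E_{\mu_s}f\ \ge\ m_n+\sum_{i<n}(m_i-m_{i+1})\lambda_i\ =\ \sum_{i=1}^n\alpha_im_i\ =\ \min_{\hat{\mathcal P}_s}f\ =\ 0.$$

The last two equalities use $f(\sum_i\alpha_ix^i)=\sum_i\alpha_if(x^i)$ and (2).

(b) Let $x^*$ minimize $\|g_s(x)^+\|_2^2$ over $\hat{\mathcal P}_s$, where $^+$ is the coordinatewise positive part, and put $z=g_s(x^*)^+$. The function $y\mapsto(y^+)^2$ has derivative $2y^+$. So for any $x\in\hat{\mathcal P}_s$, the derivative of the objective at $x^*$ along the segment towards $x$ is $2z\cdot(g_s(x)-g_s(x^*))$. It is nonnegative, and hence

$$z\cdot g_s(x)\ \ge\ z\cdot g_s(x^*)\ =\ \|z\|_2^2\qquad\text{for all }x\in\hat{\mathcal P}_s.$$

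Taking $q=z$ in (2) gives $z=0$, that is, $g_s(x^*)\le0$.

Write $x^*=\sum_i\alpha_ix^i$ with $x^i\in\mathcal P_s^i$, and let $\mu_s^*$ select $x^i$ with probability $\alpha_i$. By nesting, $\mu_s^*(\mathcal P_s^i)\ge\alpha_1+\dots+\alpha_i=\lambda_i$. Since $g_s$ is affine, $\mathbb E_{\mu_s^*}g_s=g_s(x^*)\le0$. ∎

We now prove the theorem. Take any $\pi\in\Pi^{HR}$ and $\mu\in\mathcal C_S$, and put $\bar g(s,a)=\mathbb E_{\mu_s}g_{s,a}$. Draw the parameters from $\mu$ and then run $\pi$. Given the parameters, the law of $(s_t,a_t)$ involves only $\pi$ and the transition probabilities of stages $1,\dots,t-1$. As $\mu$ is a product measure, $(s_t,a_t)$ is therefore independent of $(x_s)_{s\in S_t}$. Thus, for $t<T$,

$$\mathbb E\big[r(s_t,a_t)+\gamma v(s_{t+1})-v(s_t)\big]=\mathbb E\,g_{s_t,a_t}(x_{s_t})=\mathbb E\,\bar g(s_t,a_t).\tag{3}$$

The first equality averages over $s_{t+1}$, and the second over the parameters of stage $t$. Multiply by $\gamma^{t-1}$ and sum. The values telescope, and both $v$ and $r$ vanish on $S_T$, so

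$$w(\pi,\mu)-v(s^{\mathrm{ini}})=\sum_{t<T}\gamma^{t-1}\,\mathbb E\,\bar g(s_t,a_t).\tag{4}$$

If $\pi=\pi^*$, then given $h_t$ the action $a_t$ is drawn from a sequentially robust action. By Lemma 1(a), every term on the right of (4) is nonnegative.

Let $\mu^*=\bigotimes_s\mu_s^*$, using any point mass in $\mathcal P_s^1$ at terminal states. If $\mu=\mu^*$, then by Lemma 1(b) every term on the right of (4) is nonpositive. Hence

$$w(\pi,\mu^*)\ \le\ v(s^{\mathrm{ini}})\ \le\ w(\pi^*,\mu)\qquad\text{for all }\pi\in\Pi^{HR},\ \mu\in\mathcal C_S.\tag{5}$$

Both inequalities are equalities at $(\pi^*,\mu^*)$, which gives part 2. Part 1 follows from $\inf_\mu w(\pi,\mu)\le w(\pi,\mu^*)\le\inf_\mu w(\pi^*,\mu)$. ∎

**Remark.** Two hypotheses can be weakened, because each is used only once.

- Independence enters only in (3), which needs it only between stages. The theorem remains true if the parameters within a stage may be coupled arbitrarily, provided that each marginal lies in $\mathcal C_s$.
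- Convexity enters only through the segment in Lemma 1(b). If the nested sets are merely nonempty and compact, minimize over the convex hull of $\hat{\mathcal P}_s$ instead. Then $x^*$ is a finite convex combination of points of $\hat{\mathcal P}_s$, and the same combination of their $n$-point distributions serves as $\mu_s^*$.

## 4 Distributionally robust MDPs: The discounted infinite-horizon case

Let $T=\infty$ and $\gamma<1$, drop Assumption 1, and fix any initial state $s^{\mathrm{ini}}$. The right side of (1) is a $\gamma$-contraction in $v$ for the maximum norm. Let $v$ be its fixed point, and define sequentially robust actions and policies as before.

Following [1], state $s$ has a separate parameter $x_{s,t}$ at each time $t$. These parameters are independent, with laws $\mu_{s,t}\in\mathcal C_s$. The *non-stationary model* $\bar{\mathcal C}_S^\infty$ consists of all such product measures. The *stationary model* $\bar{\mathcal C}_S$ consists of those in which $\mu_{s,t}$ does not depend on $t$. In both models the parameters are redrawn at every step.

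**Theorem 2** (Xu and Mannor [1, Theorem 3]). *Let $T=\infty$ and $\gamma<1$. Every sequentially robust policy is distributionally robust with respect to both $\bar{\mathcal C}_S^\infty$ and $\bar{\mathcal C}_S$.*

*Proof.* Property (2) holds at every state, and hence so does Lemma 1. The pair $(s_t,a_t)$ is independent of the parameters at time $t$, so (3) holds with $\bar g_t(s,a)=\mathbb E_{\mu_{s,t}}g_{s,a}$ in place of $\bar g$. Rewards and residuals are bounded and $\gamma^N\mathbb E\,v(s_{N+1})\to0$, so (4) holds with an infinite sum. This gives (5) for all $\mu\in\bar{\mathcal C}_S^\infty$, with $\mu^*_{s,t}=\mu_s^*$. Since $\mu^*\in\bar{\mathcal C}_S\subseteq\bar{\mathcal C}_S^\infty$, the pair $(\pi^*,\mu^*)$ is a saddle point in both models. ∎

## 5 Concluding remarks

We proved the theorem of Xu and Mannor from one lemma about a single state and one identity. Time and history appear only in the identity, and the nested sets appear only in the lemma. The same verification therefore applies to any state-wise independent family of distributions on bounded parameter sets for which the two assertions of Lemma 1 can be checked.

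Some argument like Lemma 1(b) must appear in every proof. With $T=2$, $n=1$, and rewards ranging over the convex hull of the columns of a matrix, Theorem 1 is von Neumann's minimax theorem. Beyond the few lines that prove that special case, the full theorem needs only a summation by parts over the confidence levels and a telescoping sum over time.
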